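\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\qq}{\mathfrak q}
\newcommand{\ii}{\mathrm i}

\title{The minimax rate of smooth spectral cut-offs\\ for robust PCA in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation in operator norm of a smooth cut-off $f(\Sigma)$ of a
covariance operator, under a bounded kurtosis assumption. We replace the global
bounds known for this problem by a bound that depends on the position of the
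eigenvalues relative to the cut-off. It needs no eigengap, contains no logarithm,
has sub-Gaussian deviations and allows adversarial contamination. A matching lower
bound holds for each fixed spectrum with an eigenvalue near both ends of the
transition. For cut-offs that are only Lipschitz we lose one logarithm. We also
obtain the minimax rate of the usual PCA projector for each spectrum. The proof
removes the bias of the empirical eigenvalues by means of random complex weights.
\end{abstract}

\tableofcontents

\section{Introduction}

Principal Component Analysis (PCA) summarizes a random vector by its projection on
the leading eigenvectors of its covariance operator $\Sigma$. This projection is
unstable when the last retained eigenvalue is close to the next one.
Giulini~\cite{G} proposed to use instead $f(\Sigma)$, where $f$ is a Lipschitz
function that goes from $0$ to $1$.

Let $X$ be a centered, square integrable random vector in a real separable Hilbert
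space $\mathcal H$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of
$\Sigma=\E[XX^\top]$. As in~\cite{G}, we assume that for some $\kappa\ge1$
\begin{equation}\label{kurt}
\E\langle u,X\rangle^4\le\kappa\,\bigl(\E\langle u,X\rangle^2\bigr)^2,
\qquad u\in\mathcal H .
\end{equation}
We observe $n$ independent copies of $X$. An adversary who sees all of them may
replace at most $\eta n$ by arbitrary vectors; the setting of~\cite{G} is $\eta=0$.
An unknown mean is handled, at the cost of constants, by passing to
$(X_{2i}-X_{2i-1})/\sqrt2$.

The main result of~\cite{G} (Proposition 3.2 there) states that a robust estimator
$\widehat\Sigma$ satisfies, with probability $1-e^{-t}$ and for every
$1/L$-Lipschitz $f$,
\begin{equation}\label{old}
\|f(\widehat\Sigma)-f(\Sigma)\|\le\frac1L\min_{\tau\ge1}
\Bigl(B_n+\sqrt{4\tau B_n^2+2\textstyle\sum_{j>\tau}\lambda_j^2}\Bigr),
\qquad
B_n\asymp\sqrt{\frac{\kappa\lambda_1(\Tr\Sigma+\lambda_1t)}n}.
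\end{equation}
In the worst case this is of order $n^{-1/4}$. Abdalla, Zhivotovskiy~\cite{AZ} and
Oliveira, Rico~\cite{OR} estimate $\Sigma$ at the optimal rate under contamination,
where $t$ becomes $t+\eta n$. The perturbation bounds of Aleksandrov,
Peller~\cite{AP} then improve \eqref{old} to $CL^{-1}B_n\log(2+\lambda_1/B_n)$,
without the logarithm for smooth $f$. All these bounds go through
$\|\widehat\Sigma-\Sigma\|$ and give no information when $L\le B_n$.

Bounds that use the whole spectrum are known for the eigenprojectors of the
empirical covariance. Those of Jirak, Wahl~\cite{JW} require a relative rank
condition and, under moment assumptions, hold at polynomial confidence.
Wahl~\cite{W1,W2} proves lower bounds for a given spectrum, for Gaussian data and in
Hilbert--Schmidt norm. Bias reduction has been developed for real valued functionals
of $\Sigma$, by Koltchinskii~\cite{K} for Gaussian data, and by Chang,
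Kuchibhotla~\cite{CK}, who treat functionals of $\Sigma^{-1}$ under fourth moments in
dimension $d$ with $d\log^2n=o(n)$.

We show that if $f$ is smooth and makes its transition in $[a-L,a+L]$, then
$f(\Sigma)$ can be estimated with an error of order
\begin{equation}\label{rate}
\eps=\sqrt{\frac\kappa n\Bigl(V(\Sigma)+\frac{|z|^2}{L^2}(t+\eta n)\Bigr)},
\qquad V(\Sigma)=\sum_j\frac{|z|\,\lambda_j}{(\lambda_j-a)^2+L^2},
\qquad z=a+\ii L .
\end{equation}
The only condition is that at most a small multiple of $n/\kappa$ eigenvalues exceed
$2|z|$. We also prove a matching lower bound. The gain over $B_n/L$ can be a power of
$n$, and $\eps$ may tend to zero when the empirical covariance is inconsistent for
$f(\Sigma)$ even with Gaussian data.

Several ingredients come from earlier work. We interpolate between the population and
the sample one observation at a time, as Cheng, Montanari~\cite{CM} do. The bias of an
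inverse is corrected by rescaling or by leverage weights in~\cite{DLDM,NLLM}, and
complex noise is used to cancel bias by Stefanski~\cite{S}. Our potential is a variant
of the barrier method of~\cite{BSS,SV}. We also use Lepski's method~\cite{L} and a block
argument of median-of-means type. The main new steps are a coupling of the random
weights attached to two candidate covariances, and a recursion over spectral scales
that loses no logarithm.

Section~\ref{sec2} deals with the resolvent of $\Sigma$, and Section~\ref{sec3} states
the results on PCA. The proofs are gathered in Section~\ref{sec4}, and
Appendix~\ref{app} contains the properties of the potential.

\section{Estimate of the resolvent}\label{sec2}

\subsection{Background}

The letters $c,C$ denote positive absolute constants. Operators act on the
complexification of $\mathcal H$, with transpose $A^\top$ and adjoint $A^*$. We write
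$\|A\|$, $\|A\|_{HS}$ and $\|A\|_{\rm tr}$ for the operator, Hilbert--Schmidt and trace
norms, and we set
\[
\|A\|_{(N)}=\max\bigl\{\|A\|,\ N^{-1/2}\|A\|_{HS}\bigr\},\qquad R_S(w)=(S-w)^{-1}.
\]
The letters $S,S'$ stand for real, non-negative, trace class operators. By
\eqref{kurt} and Minkowski's inequality, every bounded $A$ satisfies
\begin{equation}\label{mink}
\E\|AX\|^4\le\kappa\,\|A\Sigma^{1/2}\|_{HS}^4 .
\end{equation}

We use two concentration inequalities. Let $(M_k)$ be a martingale in a separable
Hilbert space, with $M_0=0$, with increments of norm at most $\alpha$, and whose
conditional second moments of the increments have sum at most $v$. By
Pinelis~\cite[Theorem 3.4]{P},
\begin{equation}\label{bern}
\mathbb P\bigl(\max_k\|M_k\|>\sqrt{2vx}+\alpha x\bigr)\le2e^{-x}.
\end{equation}
If $c_k\in[0,1]$ are adapted and their conditional means have sum at most $\mu$,
Chernoff's method gives
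\begin{equation}\label{cher}
\mathbb P\bigl(\textstyle\sum_kc_k\ge x\bigr)\le(e\mu/x)^x .
\end{equation}

\subsection{Main results}

Fix $\kappa$ and a sample size $2m$. A \emph{query} $\qq=(w,N,U,v)$ consists of a
complex number $w$ with $\Im w>0$, a real number $N\ge1$, an orthogonal projector $U$
of $\mathcal H$ and a number $v>0$. Put
\[
d_S(w)=\sum_j\frac{\lambda_j(S)\,(\lambda_j(S)+|w|)}{|\lambda_j(S)-w|^2}.
\]
The query is \emph{admissible} for $S$ if
\begin{equation}\label{adm}
\frac\kappa m\Bigl(d_S(w)+N\frac{|w|^2}{(\Im w)^2}\Bigr)\le c_0
\qquad\text{and}\qquad\|UR_S(w)S^{1/2}\|_{(N)}^2\le v,
\end{equation}
where $c_0$ is a small absolute constant.

\begin{prop}\label{key}
To each $S$ and each query $\qq$ admissible for $S$ one can attach a Borel set
$\mathcal R(S,\qq)\subset\mathcal H^{2m}$ with the following properties.
\begin{enumerate}
\item If $X$ satisfies \eqref{kurt} and has covariance $S$, an i.i.d.\ sample of size
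$2m$ belongs to $\mathcal R(S,\qq)$ with probability at least $1-e^{-N}$.
\item If $\mathcal R(S,\qq)\cap\mathcal R(S',\qq)\neq\emptyset$, then
\[
\bigl\|U\bigl(R_S(w)-R_{S'}(w)\bigr)U\bigr\|\le Cv\sqrt{\kappa N/m}.
\]
\end{enumerate}
\end{prop}

The proof is in Section~\ref{pfkey}. An estimator is obtained by choosing any $S$
whose set contains the sample. The effective dimension $d_S(w)$ may be proportional
to the sample size, and no bias term of order $d_S(w)/m$ appears in the conclusion.

\section{Robust PCA}\label{sec3}

Fix $t\ge1$ and $\eta\in[0,1]$. Given a covariance $\Sigma_0$ and a function $f$,
consider all laws that satisfy \eqref{kurt} and whose covariance $\Sigma$ is
orthogonally equivalent to $\Sigma_0$. Let $\mathcal M(f,\Sigma_0)$ be the infimum of
the numbers $\delta$ for which some estimator $\widehat F$ satisfies
$\|\widehat F-f(\Sigma)\|\le\delta$ with probability at least $1-e^{-t}$, for each of
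these laws and each contamination.

We begin with standard PCA. The projector on the first $r$ eigenvectors corresponds to
$f=\one_{[\lambda_r,\infty)}$.

\begin{prop}\label{proj}
Let $\Sigma_0$ have eigenvalues $\lambda_j$ with $\lambda_r>\lambda_{r+1}>0$, and put
\[
\eps_r^2=\frac\kappa n\Biggl(\sum_{j>r}\frac{\lambda_r\lambda_j}{(\lambda_r-\lambda_j)^2}
+\sum_{j\le r}\frac{\lambda_j\lambda_{r+1}}{(\lambda_j-\lambda_{r+1})^2}
+\frac{\lambda_r\lambda_{r+1}}{(\lambda_r-\lambda_{r+1})^2}\,(t+\eta n)\Biggr).
\]
If $\kappa\ge12$, $t\ge2$ and $\kappa(r+t+\eta n)\le cn$, then
\[
c\min\{1,\eps_r\}\le\mathcal M(\one_{[\lambda_r,\infty)},\Sigma_0)\le C\min\{1,\eps_r\}.
\]
\end{prop}

This is proved in Section~\ref{pfproj}. We now drop the gap, and the spectrum is no
longer known. Fix $a\ge0$ and $L>0$, and let $z$ and $\eps$ be as in \eqref{rate}. Let
$\mathcal F$ be the set of real $1/L$-Lipschitz functions that are constant on
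$(-\infty,a-L]$ and on $[a+L,\infty)$. We call $f\in\mathcal F$ a \emph{cut-off} if
these two constants are $0$ and $1$. Our main result is the following.

\begin{prop}[Operator norm]\label{main}
There is a non-negative estimator $\widehat\Sigma$, which depends only on the data and
on $a,L,\kappa,t,\eta$, with the following property. Assume \eqref{kurt} and
\begin{equation}\label{count}
\kappa\,\#\{j:\lambda_j>2|z|\}\le cn .
\end{equation}
Then, with probability at least $1-e^{-t}$,
\begin{align*}
\|f(\widehat\Sigma)-f(\Sigma)\|&\le C\bigl(1+L^2\|f''\|_\infty\bigr)\,\eps
&&\text{for all }f\in\mathcal F\cap C^2,\\
\|f(\widehat\Sigma)-f(\Sigma)\|&\le C\eps\log(2+1/\eps)
&&\text{for all }f\in\mathcal F .
\end{align*}
\end{prop}

The proof is in Section~\ref{pfmain}. The rate cannot be improved, even by an estimator
that knows all the eigenvalues.

\begin{prop}\label{low}
Let $\kappa\ge12$, $t\ge2$ and $a\ge3L$. Assume that $\Sigma_0$ has an eigenvalue in
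$[a-2L,a-L]$ and one in $[a+L,a+2L]$, the others being arbitrary. With $\eps$ computed
for $\Sigma_0$, every cut-off $f$ satisfies $\mathcal M(f,\Sigma_0)\ge c\min\{1,\eps\}$.
\end{prop}

The proof is in Section~\ref{pflow}. Combining the two propositions gives the minimax
rate.

\begin{cor}
Under \eqref{count} and the assumptions of Proposition~\ref{low}, every cut-off with
$\|f''\|_\infty\le CL^{-2}$ satisfies $\mathcal M(f,\Sigma_0)\asymp\min\{1,\eps\}$, up to
absolute constants.
\end{cor}

We compare these results with \eqref{old}, taking $\eta=0$. If $|z|\le2\lambda_1$, then
$\eps\le CB_n/L$, and \eqref{count} holds as soon as $B_n/L$ is small. Arbitrary
Lipschitz functions are covered by taking $a=0$ and $L\in[\lambda_1,2\lambda_1]$, and
truncating the eigenvalues of $\widehat\Sigma$ at $L$. This recovers the bound
$C\|f\|_{\rm Lip}B_n\log(2+\lambda_1/B_n)$. Two examples show the gain for an actual
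cut-off.

First let $\lambda_j=j^{-\beta}$ with $\beta>1$ fixed, $a=\lambda_k$ and $L=a/4$. Then
$\eps\asymp\sqrt{\kappa(k+t)/n}$, whereas $B_n/L\asymp k^\beta\sqrt{\kappa t/n}$.

Next let $\Sigma=\operatorname{diag}(2+L,2-L,I_d)$, with $a=2$, $L=n^{-2/5}$ and
$d\asymp n^{4/5}$. For fixed $\kappa$ and $t$ we have $\eps\asymp n^{-1/10}$, whereas
$B_n/L\asymp n^{3/10}$. Here the empirical covariance is inconsistent for Gaussian data.
Indeed, restrict the $n\times n$ Gram matrix to the plane spanned by the first two
columns of the data matrix. This shows that, with probability tending to one, two
empirical eigenvalues exceed $2-L+(1-o(1))d/n>2+L$. Since $f(\Sigma)$ has rank one, the
error is at least $1$.

Our estimator is tuned to the interval $[a-L,a+L]$ and, like those of
\cite{G,AZ,OR}, it is not computationally efficient. For cut-offs that are only
Lipschitz, our upper and lower bounds differ by the factor $\log(2+1/\eps)$.

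\section{Proofs}\label{sec4}

All the conditions below are Borel jointly in the operator and the data, so the
selections can be made universally measurable. An estimator chosen from an empty set
is defined to be $0$. We write $Q^\perp=I-Q$ for a projector $Q$.

\subsection{Proof of Proposition~\ref{key}}\label{pfkey}

We attach to $S$ a random procedure, called a \emph{run}, which reweights the sample.
When $S$ is the true covariance, the reweighted resolvent is close to $R_S(w)$. We then
show that the runs of two operators can produce the same weights.

Fix a smooth function $\psi\ge0$ on $\mathbb C$, radial about $1/2$, supported in
$|\xi-1/2|\le1/4$, with $\int\psi^2=1$. If $\xi$ has density $\psi^2$, then
$|1/\xi|\le4$, and $\E[1/\xi]=2$ by the mean value property. Absolute constants are
chosen in the following order: $C_0$, which comes from Step~3 and depends only on
$\psi$; $C_1=4C_0+10$; a large $\Lambda$; a large $C_2$; a small $\gamma$; and
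$c_0=\gamma^2/16$.

The sample is split into two blocks of size $m$. For a block $x$ and an operator $G$,
put
\[
|G|_x=\Bigl(\sum_{i=1}^m\min\bigl\{1,|x_i^\top Gx_i/m|^2\bigr\}\Bigr)^{1/2}.
\]
This quantity satisfies the triangle inequality.

\medskip\noindent\emph{Step 1: the run.}
Write $R=R_S(w)$, $\sigma=\sqrt{\kappa N/m}$ and $b=\gamma/\sigma$. In Steps 1--3 we
assume only that
\begin{equation}\label{hyp}
\sigma\le\gamma,\qquad\|SR\|_{(N)}\le b,\qquad\|URS^{1/2}\|_{(N)}^2\le v .
\end{equation}
Define $B:\mathcal H\to\mathcal H\oplus\mathcal H$ by $Bu=(S^{1/2}u,\,bv^{-1/2}Uu)$, so
that $\|BRS^{1/2}\|_{(N)}\le2b$. Put $\beta_1=b^2\sigma=\gamma b$, and let $F$ be the
potential of Lemma~\ref{pot} with $\beta_0=768\Lambda\beta_1$.

The run uses a working block $x$ and a control block $\bar x$. It draws
$D_1,\dots,D_m\in\mathbb C\cup\{\infty\}$ in turn and forms
\[
G_k=\Bigl(\frac1m\sum_{i\le k}\frac{x_ix_i^\top}{D_i}+\Bigl(1-\frac km\Bigr)S-w\Bigr)^{-1},
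\qquad\Delta_k=B(G_k-R)B^\top .
\]
At step $k$, let $A$ and $K$ be given by Lemma~\ref{pot} at $\Delta_{k-1}$, and put
\[
\check G=(G_{k-1}^{-1}-S/m)^{-1},\qquad q_k=\frac{x_k^\top\check Gx_k}m,\qquad
\zeta_k=\frac{\|A^{1/2}B\check Gx_k\|^2}{32Nb^2}.
\]
\begin{itemize}
\item If $\zeta_k>\Lambda\kappa/\sigma$, the point $x_k$ is \emph{rejected}: we set
$D_k=\infty$ and $c_k=1$.
\item Otherwise we set $c_k=\min\{1,|q_k-x_k^\top Rx_k/m|^2\}$. With probability $1/2$ we
take $D_k=\infty$, and with probability $1/2$ we take $D_k=\xi_k-q_k$, where $\xi_k$ is
a fresh variable of density $\psi^2$.
\end{itemize}
The run \emph{fails} at step $k$, and stops, if $F(\Delta_k)>C_2\beta_1$, or if
$\sum_{i\le k}c_i>N$, or if $k=m$ and $|G_m-R|_{\bar x}>\sqrt N/10$. A run that does not
fail therefore ends with
\begin{equation}\label{succ}
\|U(G_m-R)U\|\le C_2v\sigma,\qquad|G_m-R|_{\bar x}\le\sqrt N/10 .
\end{equation}

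We check that step $k$ is well defined if there has been no earlier failure. Then
$\|\Delta_{k-1}\|_{(N)}\le C_2\gamma b\le b$, so $\|BG_{k-1}S^{1/2}\|_{(N)}\le3b$. Since
$\sigma^2m\ge1$, the operator $M=S^{1/2}G_{k-1}S^{1/2}/m$ satisfies
$\|M\|\le3b/m\le\sigma\le1/4$. Hence $\check G$ exists,
$\check GS^{1/2}=G_{k-1}S^{1/2}(I-M)^{-1}$, and $g=B\check GS^{1/2}$ satisfies
$\|g\|_{(N)}\le4b$. It follows that
\begin{equation}\label{trace}
\Tr(g^*Ag)\le\|g\|_{HS}^2+\Tr(A-I)\|g\|^2\le32Nb^2 .
\end{equation}
Almost surely $D_k\ne0$. Put $\alpha_k=1/(D_k+q_k)$, which is $0$ or $1/\xi_k$. By the
Sherman--Morrison formula, $G_k$ exists and equals
$\check G-\alpha_k\check Gx_kx_k^\top\check G/m$. The resolvent identity gives
$\check G-G_{k-1}=\check GS^{1/2}(I-M)S^{1/2}\check G/m$. Thus
\begin{equation}\label{incr}
\Gamma_k:=G_k-G_{k-1}=\frac1m\check G\bigl(S-\alpha_kx_kx_k^\top\bigr)\check G
-\frac1m\check GS^{1/2}MS^{1/2}\check G .
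\end{equation}
If $x_k$ is not rejected, $\alpha_k$ has mean $1$, however large $q_k$ may be. This is
what removes the bias.

\medskip\noindent\emph{Step 2: failure is rare.}
Suppose that the two blocks are i.i.d.\ with covariance $S$ and satisfy \eqref{kurt}. We
show that the run fails with probability at most $e^{-C_1N}$, over the data and the
weights together. All processes are stopped at failure, and $\E_{k-1}$ is the
expectation given the first $k-1$ steps.

By \eqref{mink} and \eqref{trace}, $\E_{k-1}\zeta_k^2\le\kappa$. So the conditional
probability of rejection is at most $N/(\Lambda^2m)$, and
$\E_{k-1}[\zeta_k\one_{\text{rejection}}]\le\sigma$. Consider the seminorms
\[
p_1(\Gamma)=\frac{\|K(B\Gamma B^\top)\|_{\rm tr}}{64N},\qquad
p_2(\Gamma)=\frac{(\E_X|X^\top\Gamma X|^2)^{1/2}}{32\sqrt\kappa N},
\]
where $X$ is an independent observation. The first is predictable, and the second is a
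fixed Hilbert seminorm. Both satisfy, for $\alpha\in\mathbb C$ and bounded $T=T^\top$,
\[
p(\alpha\check Gx_kx_k^\top\check G)\le|\alpha|b^2\zeta_k,\qquad
p(\check GS^{1/2}TS^{1/2}\check G)\le b^2\|T\| .
\]
For $p_1$ this follows from \eqref{A1} and \eqref{trace}. For $p_2$, by \eqref{mink}, the
two numerators are at most $|\alpha|\sqrt\kappa\|S^{1/2}\check Gx_k\|^2$ and
$\|T\|\sqrt\kappa\|g\|_{HS}^2$, and $A\ge I$.

By \eqref{incr}, $p(\Gamma_k)\le(b^2/m)(2+4\zeta_k\one_{\text{no rejection}})$. Moreover,
the conditional mean of the first term of \eqref{incr} is
$\E_{k-1}[\check Gx_kx_k^\top\check G\,\one_{\text{rejection}}]/m$. Hence, for both
seminorms,
\begin{equation}\label{three}
p(\Gamma_k)\le\frac{6\Lambda\beta_1}N,\qquad
\E_{k-1}p(\Gamma_k)^2\le\frac{36\beta_1^2}{Nm},\qquad
p(\E_{k-1}\Gamma_k)\le\frac{2\beta_1}m .
\end{equation}

The first bound shows that $K_k=K(B\Gamma_kB^\top)$ has trace norm at most $\beta_0/2$.
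By \eqref{A2},
\[
F(\Delta_k)-F(\Delta_{k-1})\le Y_k:=\frac{\Tr K_k}N+\frac{\|K_k\|_{\rm tr}^2}{N\beta_0}.
\]
Here $|Y_k|\le96\,p_1(\Gamma_k)$. By \eqref{three} and the linearity of $K$, also
$\E_{k-1}Y_k\le C\beta_1/m$. Apply \eqref{bern}, with $x=(C_1+3)N$, to the martingale
parts of $\sum Y_k$ and of $\sum\Gamma_k$, the latter in the seminorm $p_2$. For $C_2$
large enough, outside an event of probability $e^{-C_1N}/2$,
\begin{equation}\label{good}
F(\Delta_k)\le C_2\beta_1\quad\text{and}\quad p_2(G_k-R)\le C_2\beta_1
\end{equation}
at every step that is performed.

It remains to exclude the other two causes of failure. We have
$p_2(\check G-G_{k-1})\le2b^2/m\le2\beta_1$ and
$\sqrt\kappa N\beta_1/m=\gamma^2\sqrt{N/m}$. So, if \eqref{good} holds at step $k-1$ and
$\gamma$ is small,
\[
\E_{k-1}c_k\le\frac N{\Lambda^2m}+32^2(C_2+2)^2\gamma^4\frac Nm\le\frac{2N}{\Lambda^2m}.
\]
By \eqref{cher}, the probability that \eqref{good} holds and $\sum c_k>N$ is at most
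$(2e/\Lambda^2)^N$. The control block is independent of $G_m$. Hence the probability
that \eqref{good} holds and $|G_m-R|_{\bar x}^2>N/100$ is at most
$(CC_2^2\gamma^4)^{N/100}$. By the choice of $\Lambda$ and $\gamma$, each of these is at
most $e^{-C_1N}/4$.

\medskip\noindent\emph{Step 3: coupling.}
Now fix the data. Let $S$ and $S'$ satisfy \eqref{hyp} with the same $(w,N,U,v)$, and use
primes for the run of $S'$. Assume that each run fails with probability at most
$e^{-C_1N/2}$ over its weights. We claim that
\begin{equation}\label{coup}
|R-R'|_x\le\sqrt N\quad\Longrightarrow\quad
|R-R'|_{\bar x}\le\sqrt N/5\ \text{ and }\ \|U(R-R')U\|\le2C_2v\sigma .
\end{equation}
The final operator $G_m$ depends only on $x$, $w$ and $D_1,\dots,D_m$, and not on $S$. By
\eqref{succ}, it is enough to find one sequence $(D_k)$ on which neither run fails.

Given a common past, let $\pi_k$ and $\pi_k'$ be the densities of $D_k$ in the two runs,
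with respect to Lebesgue measure plus a unit mass at $\infty$. Put
$\omega_k=\int\sqrt{\pi_k\pi_k'}$. The atom at $\infty$ gives $\omega_k\ge1/2$. If neither
run rejects $x_k$, the smoothness of $\psi$ gives $\omega_k\ge1-C|q_k-q_k'|^2$. In all
cases,
\[
-\log\omega_k\le C\bigl(c_k+c_k'+\min\{1,|x_k^\top(R-R')x_k/m|^2\}\bigr).
\]
Therefore $\prod_{i\le k}\omega_i\ge e^{-C_0N}$ up to and including the first step at
which one of the runs fails.

Draw $D_k$ with density $\sqrt{\pi_k\pi_k'}/\omega_k$ and feed it to both runs. Let
$\mathcal A_k$ be the set of sequences $(D_1,\dots,D_k)$ on which neither run fails before
step $k$ and the run of $S$ fails at step $k$. By the Cauchy--Schwarz inequality, these
disjoint events have total probability at most
\[
e^{C_0N}\sum_k\int_{\mathcal A_k}\prod_{i\le k}\sqrt{\pi_i\pi_i'}
\le e^{C_0N}\Bigl(\sum_k\int_{\mathcal A_k}\prod_{i\le k}\pi_i\Bigr)^{1/2}
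\le e^{C_0N-C_1N/4}<\frac12 .
\]
The same holds for $S'$. So with positive probability neither run fails, which proves
\eqref{coup}.

\medskip\noindent\emph{Step 4: continuation in $w$.}
Let $\qq$ be admissible for $S$. Put
\[
N_l=4^lN,\qquad\sigma_l=2^l\sigma,\qquad y_l=\max\{\Im w,\,4\sigma_l|w|/\gamma\},\qquad
w_l=\Re w+\ii y_l ,
\]
for $0\le l\le l^*$, where $l^*$ is the first index with $\sigma_l\ge\gamma/8$. By
\eqref{adm} we have $w_0=w$, $\sigma_l\le\gamma/4$ and $|w_l|\le\sqrt2|w|$. Let
$R_l=R_S(w_l)$ and $R_{l^*+1}=0$. Since $\|SR_l\|\le|w_l|/y_l$ and
$\|SR_l\|_{HS}^2\le d_S(w)$, condition \eqref{hyp} holds for $(w_l,N_l)$. Here we replace
$U$ by $0$ when $l\ge1$.

For $l<l^*$ we have $|X^\top(R_{l+1}-R_l)X|\le(4\sigma_l|w|/\gamma)\|R_0X\|^2$. Also
$|X^\top R_{l^*}X|\le X^\top|R_0|X$. Both $|w|\Tr(S|R_0|^2)$ and $\Tr(S|R_0|)$ are at most
$d_S(w)$. If $X$ has covariance $S$, then \eqref{mink} and \eqref{adm} give
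\begin{equation}\label{path}
\E\bigl|X^\top(R_{l+1}-R_l)X/m\bigr|^2\le\gamma^2N_l/m,\qquad0\le l\le l^* .
\end{equation}

Define $\mathcal R(S,\qq)$ as the set of samples such that, for every $l\le l^*$ and both
choices of the working block $x$:
\begin{itemize}
\item the run at $(w_l,N_l)$ fails with probability at most $e^{-C_1N_l/2}$;
\item $|R_{l+1}-R_l|_x\le\sqrt{N_l}/10$.
\end{itemize}
We apply Step 2 and Markov's inequality to the first condition, and \eqref{path} and
\eqref{cher} to the second. The complement of $\mathcal R(S,\qq)$ then has probability at
most $4\sum_le^{-C_1N_l/2}\le e^{-N}$.

Finally, take a sample in $\mathcal R(S,\qq)\cap\mathcal R(S',\qq)$. We show by downward
induction that $|R_l-R_l'|_x\le\sqrt{N_l}/5$ for both blocks. This is trivial for
$l=l^*+1$. If it holds for $l+1$, then for both blocks
\[
|R_l-R_l'|_x\le\tfrac25\sqrt{N_l}+\tfrac2{10}\sqrt{N_l}\le\sqrt{N_l}.
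\]
Applying \eqref{coup} with each block in turn as the working block gives the claim for
$l$. At $l=0$, \eqref{coup} also gives the second assertion of the proposition. \qed

\subsection{Some technical results}

Put $\ell_j=2^jL$ and $z_j=a+\ii\ell_j$. The first lemma passes from one resolvent to
functions of the same scale.

\begin{lem}\label{cay}
Let $g$ be supported in $[a-3\ell_l,a+3\ell_l]$, and assume that
$\ell_l\|R_S(z_l)-R_{S'}(z_l)\|\le\theta$. Then
\[
\|g(S)-g(S')\|\le C\theta\min\bigl\{\ell_l^2\|g''\|_\infty,\
\ell_l\|g\|_{\rm Lip}\log(2+1/\theta)\bigr\}.
\]
\end{lem}

\begin{proof}
The Cayley transforms $W=I+2\ii\ell_lR_S(z_l)$ and $W'$ are unitary, and
$\|W-W'\|\le2\theta$. We have $g(S)=\tilde g(W)$ and $g(S')=\tilde g(W')$ for a function
$\tilde g$ on the circle with $\|\tilde g\|_{\rm Lip}\le C\ell_l\|g\|_{\rm Lip}$ and
$\|\tilde g''\|_\infty\le C\ell_l^2\|g''\|_\infty$. Its Fourier coefficients satisfy
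$\sum_k|k||\tilde g_k|\le C\|\tilde g''\|_\infty$, and $\|W^k-W'^k\|\le2|k|\theta$. This
gives the first bound. The second is the inequality
$\|\tilde g(W)-\tilde g(W')\|\le C\|\tilde g\|_{\rm Lip}\,\delta\log(2+1/\delta)$, valid for
unitary operators with $\|W-W'\|\le\delta$, see~\cite{AP}.
\end{proof}

We need the same passage after compression by a projector.

\begin{lem}\label{comp}
Let $j\ge l+4$, let $\widetilde S$ be self-adjoint and put
$Q=\one_{[a-2\ell_j,a+2\ell_j]}(\widetilde S)$. Assume that $R_S(z_j)$ and $R_{S'}(z_j)$ are
within $\theta/\ell_j$ of $R_{\widetilde S}(z_j)$, where $\theta\le1/20$. If $g\in C^3$ is
supported in $[a-3\ell_l,a+3\ell_l]$, then
\[
\|Q(g(S)-g(S'))Q\|\le C\ell_l^3\|g'''\|_\infty
\Bigl(\ell_l\|Q(R_S(z_l)-R_{S'}(z_l))Q\|+2^{l-j}\theta\Bigr).
\]
\end{lem}

\begin{proof}
Let $T(w)=I-(w-z_j)R_S(z_j)$. We have
$\ell_j\|Q^\perp R_S(z_j)Q^\perp\|\le5^{-1/2}+\theta\le1/2$. So on the disc
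$|w-z_j|\le3\ell_j/2$ the block $Q^\perp TQ^\perp$ has an inverse of norm at most $4$. The
Schur complement
\[
H(w)=QTQ-QTQ^\perp(Q^\perp TQ^\perp)^{-1}Q^\perp TQ
\]
is analytic and bounded by $C$ on this disc. Let $H'$ be its analogue for $S'$. Then
$D=H'-H$ is bounded by $C\theta$. For non-real $w$ we have
$T(w)^{-1}=I+(w-z_j)R_S(w)$, so that on $\ran Q$
\[
H(w)^{-1}=Q+(w-z_j)QR_S(w)Q .
\]
With $E(w)=Q(R_S(w)-R_{S'}(w))Q$, this gives
\begin{equation}\label{schur}
(w-z_j)E(w)=H(w)^{-1}D(w)H'(w)^{-1}.
\end{equation}

Let $|w-a|\le4\ell_l$ and $\zeta\in\{z_l,\bar z_l\}$. Then
$\frac34\ell_j\le|w-z_j|\le\frac54\ell_j$ and $\|H(w)^{-1}\|\le C\ell_j/|\Im w|$. Cauchy's
estimates give $\|H(w)-H(\zeta)\|\le C\ell_l/\ell_j$, whence
$\|H(w)^{-1}H(\zeta)\|\le C\ell_l/|\Im w|$. The same bound holds for
$H'(\zeta)H'(w)^{-1}$. Cauchy's estimates also give
\[
D(w)=\alpha D(z_l)+(1-\alpha)D(\bar z_l)+O(\theta\ell_l^2/\ell_j^2),\qquad
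\alpha=\frac{w-\bar z_l}{z_l-\bar z_l}=O(1).
\]
Insert this in \eqref{schur}, and use $D(\zeta)=(\zeta-z_j)H(\zeta)E(\zeta)H'(\zeta)$ and
$E(\bar z_l)=E(z_l)^*$. We obtain
\[
\|E(w)\|\le C\frac{\ell_l^2}{|\Im w|^2}\Bigl(\|E(z_l)\|+\frac\theta{\ell_j}\Bigr).
\]
By the Helffer--Sj\"ostrand formula \cite[Chapter 2]{D},
$g(S)=\int\Phi(w)R_S(w)\,d^2w$. Here $\Phi$ depends only on $g$, is supported in
$|w-a|\le4\ell_l$, and satisfies $|\Phi(w)|\le C\|g'''\|_\infty|\Im w|^2$. Integration
proves the lemma.
\end{proof}

\begin{lem}\label{trans}
Let $\varphi$ be a bounded function that vanishes outside a Borel set $Z$, and let $Q$ be
a projector with $\|Q^\perp\one_Z(S)\|\le1/3$. For each
$x\in\ran\one_{\{\varphi=1\}}(S)$ there is $u\in\ran\one_Z(S')$ with
\[
\|Q(x-u)\|\le2\,\|Q(\varphi(S)-\varphi(S'))Q\|\,\|x\| .
\]
\end{lem}

\begin{proof}
Let $E=\one_Z(S)$. Since $EQE\ge\frac89E$, there is $y\in\ran E$ with $EQy=x$ and
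$\|y\|\le2\|x\|$. Then $\varphi(S)Qy=x$, and we take $u=\varphi(S')Qy$.
\end{proof}

The last lemma reduces contamination to a change of confidence level.

\begin{lem}\label{cont}
Let $k=\lceil\eta n\rceil$ with $1\le k\le n/3$, and let
$n'=k\lfloor n/(3k)\rfloor\ge n/6$. Suppose that an estimator based on $n'$ clean
observations is within $\delta$ of its target, for some pseudo-distance, with probability
at least $1-e^{-t-3k}$. Then one can build from it, without knowing $\delta$, an estimator
based on the contaminated sample that is within $3\delta$ with probability at least
$1-e^{-t}$.
\end{lem}

\begin{proof}
Form $3k$ blocks of size $\lfloor n/(3k)\rfloor$ and compute the estimator on every union
of $k$ blocks. Choose a family of $2k$ blocks whose estimates have the smallest diameter,
and return one of these estimates. With probability at least $1-2^{3k}e^{-t-3k}$, all the
estimates computed from the clean sample are within $\delta$ of the target. At least $2k$
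blocks are untouched, so the chosen diameter is at most $2\delta$. The chosen family
contains $k$ untouched blocks, and the result follows.
\end{proof}

\subsection{Proof of Proposition~\ref{main}}\label{pfmain}

Fix a smooth cut-off $h$ with $0\le h\le1$ and $\|h''\|_\infty\le CL^{-2}$, and put
\[
\dist(S,S')=L\|R_S(z)-R_{S'}(z)\|+\|h(S)-h(S')\|\le3 .
\]
Each $f\in\mathcal F$ is the sum of a constant, of $\alpha h$ with $|\alpha|\le2$, and of a
function supported in $[a-L,a+L]$. By Lemma~\ref{cay}, it is enough to achieve
$\dist(\widehat\Sigma,\Sigma)\le C\eps$. We may assume that $\eps$ is small and, by
Lemma~\ref{cont}, that $\eta=0$.

Let $\rho_0=(|z|/L)\sqrt{\kappa t/n}$. Fix $\rho\in[\rho_0,c]$ and put
$N_\rho=t\rho^2/\rho_0^2$. Let $\mathcal S_\rho$ be the set of operators $S$ that satisfy
\eqref{count} and $\kappa V(S)\le n\rho^2$. In Steps 1--4 we construct
$\widehat\Sigma_\rho$ such that
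\begin{equation}\label{goal}
\Sigma\in\mathcal S_\rho\quad\Longrightarrow\quad
\mathbb P\bigl(\dist(\widehat\Sigma_\rho,\Sigma)\le C_3\rho\bigr)\ge1-e^{-2N_\rho},
\end{equation}
where $C_3$ is an absolute constant. The small constant $c$ is chosen last.

Let $m=\lfloor n/4\rfloor$, and let $J$ be the largest integer with $\ell_J\le|z|$. For
$0\le l\le J$ and $\theta\le C\rho$ we use the queries
\[
\qq(l,\theta,U)=\bigl(z_l,\ N,\ U,\ 2|z|/\ell_l^2\bigr),\qquad
N=\frac{n\theta^2\ell_l^2}{\kappa|z|^2}=4^l\,\frac{\theta^2}{\rho^2}\,N_\rho .
\]
Note that $|z_l|\le\sqrt2|z|$, that $\|R_S(z_l)S^{1/2}\|^2\le|z_l|/\ell_l^2$, and that
$d_S(z_l)\le C(V(S)+\#\{j:\lambda_j(S)>2|z|\})$. So this query is admissible for
$S\in\mathcal S_\rho$ as soon as $N\ge1$ and
\begin{equation}\label{hs}
\kappa|z|\,\|UR_S(z_l)S^{1/2}\|_{HS}^2\le n\theta^2 .
\end{equation}
The conclusion of Proposition~\ref{key} then reads
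\begin{equation}\label{concl}
\ell_l\|U(R_S(z_l)-R_{S'}(z_l))U\|\le C\theta .
\end{equation}

\medskip\noindent\emph{Step 1: a pilot estimator.}
Let $\mathcal C$ be the set of $S\in\mathcal S_\rho$ for which the first $2m$ observations
lie in $\mathcal R(S,\qq(l,3\rho,I))$ for all $l\le J$. Condition \eqref{hs} holds by the
definition of $\mathcal S_\rho$. We have $\Sigma\in\mathcal C$ except with probability
$\sum_le^{-9\cdot4^lN_\rho}\le e^{-2N_\rho}/2$. Choose $\widetilde S\in\mathcal C$. Then
\begin{equation}\label{pilot}
\ell_l\|R_S(z_l)-R_{\widetilde S}(z_l)\|\le C\rho,\qquad S\in\mathcal C,\quad l\le J .
\end{equation}
Adding these errors over the scales would cost a factor $J$. We avoid this by localizing
the next queries with the increasing projectors
\[
Q_j=\one_{[a-2\ell_j,a+2\ell_j]}(\widetilde S)\quad(j\le J-3),\qquad Q_j=I\quad(j>J-3).
\]
Apply Lemma~\ref{cay} to a smooth function equal to $1$ on $[a-\ell_j,a+\ell_j]$ and
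supported in $[a-2\ell_j,a+2\ell_j]$. This gives
\begin{equation}\label{iso}
\|Q_j^\perp\one_{[a-\ell_j,a+\ell_j]}(S)\|\le1/3,\qquad S\in\mathcal C,\quad j\ge0 .
\end{equation}

Put $\mu_j=\kappa|z|^2\rk(Q_j)/(n\rho^2\ell_j^2)$ for $j\le J-3$, put $\mu_j=1$ for
$J-3<j\le J$, and put $\mu_j=0$ for $j>J$. The eigenvalues counted by these ranks are at
least $|z|/2$, and $\sum_j\ell_j^{-2}\one\{|\lambda-a|\le2\ell_j\}\le C|\lambda-z|^{-2}$. Since
$\widetilde S\in\mathcal S_\rho$, it follows that $\sum_j\mu_j\le C$. We also have
\begin{equation}\label{loc}
\kappa|z|\,\|Q_jR_S(z_l)S^{1/2}\|_{HS}^2\le Cn\rho^2\sum_{i=l}^j\mu_i,
\qquad S\in\mathcal C,\quad l\le\min\{j,J\}.
\end{equation}
For $j>J-3$ this follows from $\kappa V(S)\le n\rho^2$. For $j\le J-3$, use
\[
\frac\lambda{|\lambda-z_l|^2}\le C|z|\Bigl(\ell_j^{-2}
+\sum_{i=l}^j\ell_i^{-2}\one\{|\lambda-a|\le\ell_i\}\Bigr),\qquad\lambda\ge0,
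\]
and the fact that $\rk\one_{[a-\ell_i,a+\ell_i]}(S)\le\rk Q_i$, by \eqref{iso}.

\medskip\noindent\emph{Step 2: a tree of scales.}
Give each $i\in\{0,\dots,J\}$ the mass $\nu_i=2^{-i}+\sum_{j\ge i}2^{i-j}\mu_j$. The total
mass is at most $C$. We build a binary tree of integer intervals with root $[0,J]$. In a
node $P=[p,q]$ we choose a median $k$ for $\nu$. The children are $P_1=[p,k-1]$ and
$P_2=[k+1,q]$, when they are not empty, and each has at most half of the mass of $P$. So a
node of depth $s$ has $\nu(P)\le C2^{-s}$. For such a node put
\[
j(P)=q+4+\lfloor s/3\rfloor,\qquad Q_P=Q_{j(P)},\qquad\theta_s=C_4\,\rho\,2^{-s/3},
\]
where $C_4$ is a large constant. For $l\in P$,
\[
\sum_{i=l}^{j(P)}\mu_i\le\nu(P)+2^{j(P)-q}\nu_q\le C2^{-2s/3}.
\]
Also $2^{-l}\le\nu(P)$, so $s\le l+C$. Hence $l$ belongs to at most $l+C$ nodes, and the
query $\qq(l,\theta_s,Q_P)$ has $N\ge C_4^2\,2^lN_\rho/C$. By \eqref{loc}, this query is
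admissible for every $S\in\mathcal C$.

Let $\widehat\Sigma_\rho$ be any $S\in\mathcal C$ for which the next $2m$ observations lie in
$\mathcal R(S,\qq(l,\theta_s,Q_P))$ for all nodes $P$ and all $l\in P$. These queries depend
only on the first $2m$ observations. Conditionally on them, if $\Sigma\in\mathcal C$, then
$\Sigma$ meets the requirement except with probability
\[
\sum_l(l+C)\exp(-C_4^2\,2^lN_\rho/C)\le e^{-2N_\rho}/2 .
\]
From now on we assume that it does, and we write $\Sigma'=\widehat\Sigma_\rho$.

Call $g$ a \emph{bump of scale $l$} if it is smooth, supported in $[a-3\ell_l,a+3\ell_l]$,
and $\|g'''\|_\infty\le C\ell_l^{-3}$. We combine \eqref{concl} and \eqref{pilot} with
Lemma~\ref{comp}, or with Lemma~\ref{cay} if $j(P)>J-3$. For a node $P$ of depth $s$ and a
bump $g$ of scale $l\in P$, we get
\begin{equation}\label{bump}
\|Q_P(g(\Sigma)-g(\Sigma'))Q_P\|\le C\rho\,2^{-s/3}.
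\end{equation}

\medskip\noindent\emph{Step 3: recursion.}
For an integer interval $P=[p,q]$ define
\[
T_P=\{\lambda:\ell_p\le a-\lambda<\ell_{q+1}\},\quad
Z_P=\{\lambda:\tfrac34\ell_p\le|\lambda-a|\le\tfrac54\ell_{q+1}\},\quad
Z_P^-=Z_P\cap(-\infty,a).
\]
We claim that for each node $P$ of depth $s$ and each $x\in\ran\one_{T_P}(\Sigma)$ there is
$x'\in\ran\one_{Z_P^-}(\Sigma')$ with
\begin{equation}\label{claim}
\|Q_P(x-x')\|\le C_5\,\rho\,2^{-s/3}\|x\| .
\end{equation}
We argue from the leaves to the root, omitting the terms of empty children. Let $k$ be the
median of $P$. Write $x=x_0+x_1+x_2$ according to the partition of $T_P$ into
$T_{\{k\}}$, $T_{P_1}$ and $T_{P_2}$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside
$[-5/4,5/4]$. The function
\[
\varphi_{[p,q]}(\lambda)=\chi\Bigl(\frac{\lambda-a}{\ell_{q+1}}\Bigr)
-\chi\Bigl(\frac{4(\lambda-a)}{3\ell_p}\Bigr)
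\]
is a difference of bumps of scales $q$ and $p$. It equals $1$ on $T_{[p,q]}$ and vanishes
outside $Z_{[p,q]}$. Also $\varphi_{\{k\}}\one_{(-\infty,a)}$ is a bump of scale $k$. By
\eqref{iso}, \eqref{bump} and Lemma~\ref{trans}, there are
$u_0\in\ran\one_{Z^-_{\{k\}}}(\Sigma')$ and, for $i=1,2$, $u_i\in\ran\one_{Z_{P_i}}(\Sigma')$ with
\[
\|Q_P(x_i-u_i)\|\le C\rho\,2^{-s/3}\|x_i\|,\qquad i=0,1,2 .
\]
Let $x_1'$ and $x_2'$ be given by the claim for the children. For $i=1,2$, the vector
$u_i-x_i'$ lies in $\ran\one_{Z_{P_i}}(\Sigma')$. Let $Q$ be the smaller of $Q_P$ and
$Q_{P_i}$. By \eqref{iso},
\[
\|u_i-x_i'\|\le1.1\,\|Q(u_i-x_i')\|\le1.1\,(C+2^{-1/3}C_5)\,\rho\,2^{-s/3}\|x_i\| .
\]
The sets $Z_{P_1}$ and $Z_{P_2}$ are disjoint, so $u_1-x_1'$ and $u_2-x_2'$ are orthogonal.
For $x'=u_0+x_1'+x_2'$ we therefore have
\[
\|Q_P(x-x')\|\le\sum_{i=0}^2\|Q_P(x_i-u_i)\|+\Bigl\|\sum_{i=1}^2(u_i-x_i')\Bigr\|
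\le\bigl(3C+1.1\cdot2^{-1/3}C_5\bigr)\rho\,2^{-s/3}\|x\| .
\]
Since $1.1\cdot2^{-1/3}<0.9$, the claim holds with $C_5=30C$.

\medskip\noindent\emph{Step 4: the cut-off.}
At the root, $Q_P=I$ and $T_P$ contains $[0,a-L]$. So \eqref{claim} gives
\begin{equation}\label{sep}
\|\one_{[a,\infty)}(\Sigma')\,\one_{(-\infty,a-L]}(\Sigma)\|\le C\rho .
\end{equation}
The same holds with $\Sigma$ and $\Sigma'$ exchanged. Let $D=h(\Sigma)-h(\Sigma')$ and
$\varphi(\lambda)=\chi((\lambda-a)/L)$. By \eqref{pilot} and Lemma~\ref{cay},
\[
\varphi(\Sigma)D=(\varphi h)(\Sigma)-(\varphi h)(\Sigma')
+\bigl(\varphi(\Sigma')-\varphi(\Sigma)\bigr)h(\Sigma')
\]
has norm at most $C\rho$, and similarly so does $D\varphi(\Sigma')$. Next, write
$D=h(\Sigma)(1-h)(\Sigma')-(1-h)(\Sigma)h(\Sigma')$. The function $(1-\varphi)h$ is supported
in $[a+L,\infty)$, and $(1-\varphi)(1-h)$ is supported in $(-\infty,a-L]$. By \eqref{sep},
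$\|(1-\varphi)(\Sigma)\,D\,(1-\varphi)(\Sigma')\|\le C\rho$. Thus $\|D\|\le C\rho$. Together
with \eqref{pilot} at $l=0$, this proves \eqref{goal}.

\medskip\noindent\emph{Step 5: choice of $\rho$.}
Let $\rho$ range over the numbers $2^i\rho_0\le c$, $i\ge0$. Let $\hat\rho$ be the smallest of
them such that $\dist(\widehat\Sigma_{\hat\rho},\widehat\Sigma_\rho)\le2C_3\rho$ for all
$\rho\ge\hat\rho$, and put $\widehat\Sigma=\widehat\Sigma_{\hat\rho}$. Since $\eps$ is small and
$\eps\ge\rho_0$, the grid contains some $\rho_*\in[\eps,2\eps]$, and $\Sigma\in\mathcal S_\rho$
for all $\rho\ge\rho_*$. The corresponding events in \eqref{goal} hold together except with
probability $\sum_ie^{-2\cdot4^it}\le e^{-t}$. On these events $\hat\rho\le\rho_*$, so
$\dist(\widehat\Sigma,\Sigma)\le3C_3\rho_*\le6C_3\eps$. \qed

\subsection{Proof of Proposition~\ref{low}}\label{pflow}

Put $\iota(\lambda,\lambda')=(\lambda-\lambda')^2/(\lambda\lambda')$. We first prove two bounds
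that hold for any $f$, assuming $\kappa\ge12$ and $t\ge2$.

\medskip\noindent\emph{Many directions.}
Let $p_0,\dots,p_d$ be orthonormal eigenvectors of $\Sigma_0$ with positive eigenvalues
$\tau_0,\dots,\tau_d$. Assume that $\tau_1,\dots,\tau_d$ lie on the same side of $\tau_0$, and
that $|f(\tau_j)-f(\tau_0)|\ge1/2$ for $j\ge1$. We show that
\begin{equation}\label{lowa}
\mathcal M(f,\Sigma_0)^2\ge c\min\Bigl\{1,\ \frac\kappa n\sum_{j=1}^d\frac1{\iota(\tau_0,\tau_j)}\Bigr\}.
\end{equation}

For a covariance $S$, let $X$ have law $N(0,\kappa S/3)$ with probability $3/\kappa$, and let
$X=0$ otherwise. This law has covariance $S$ and satisfies \eqref{kurt}. The Kullback
divergence between two such samples is at most $n'=3n/\kappa$ times the divergence between
the Gaussian laws. If $O$ is an orthogonal map of the span of the $p_i$, the divergence
between $N(0,\Sigma_0)$ and $N(0,O\Sigma_0O^\top)$ is at most the symmetrized divergence,
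which equals $\frac12\sum_{i\ne k}O_{ik}^2\,\iota(\tau_i,\tau_k)$.

Order the indices so that $|\tau_j-\tau_0|$ is non-increasing in $j\ge1$. Put
$\theta_j^2=\alpha/(n'\iota(\tau_0,\tau_j))$, where $\alpha\le1/8$ is the largest number for which
$\Theta=\sum_j\theta_j^2\le1/4$. Let $\Omega_j(\theta)$ be the rotation of angle $\theta$ in the
plane $(p_0,p_j)$. For $s\in\{-1,1\}^d$, put
\[
O_s=\Omega_1(s_1\theta_1)\cdots\Omega_d(s_d\theta_d),\qquad\Sigma_s=O_s\Sigma_0O_s^\top .
\]
If $s$ and $s'$ differ only at $j$, then $O_s^\top O_{s'}$ is a rotation of angle $2\theta_j$ in
a plane contained in the span of $p_0,p_j,\dots,p_d$. The corresponding eigenvalues lie between
$\tau_0$ and $\tau_j$. So the divergence between the two samples is at most
$n'(2\theta_j)^2\iota(\tau_0,\tau_j)\le1/2$.

We now use Assouad's argument \cite[Chapter 2]{T}. Take $s$ uniform. By Pinsker's inequality,
any estimate $\hat s$ gets each sign wrong with probability at least $1/4$. The variable
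$\sum_j\theta_j^2\one\{\hat s_j\ne s_j\}$ is at most $\Theta$ and has mean at least $\Theta/4$. So
it is at least $\Theta/8$ with probability at least $1/7>e^{-t}$.

It remains to compare this with the loss. The vector $u_s=O_sp_0$ has coordinate
$\prod_k\cos\theta_k\ge7/8$ on $p_0$ and coordinate $s_j\sin\theta_j\prod_{k>j}\cos\theta_k$ on
$p_j$. Applying $f(\Sigma_s)-f(\Sigma_{s'})$ to $u_s$ gives
\[
\|f(\Sigma_s)-f(\Sigma_{s'})\|^2\ge\tfrac14\bigl(1-\langle u_s,u_{s'}\rangle^2\bigr)
\ge\tfrac18\|u_s-u_{s'}\|^2\ge c\sum_j\theta_j^2\one\{s_j\ne s_j'\}.
\]
Choosing $\hat s$ to minimize $\|\widehat F-f(\Sigma_s)\|$ proves \eqref{lowa}.

\medskip\noindent\emph{One direction.}
Let $0<\lambda_-<\lambda_+$ be eigenvalues with $f(\lambda_-)=0$ and $f(\lambda_+)=1$, and write
$\iota=\iota(\lambda_-,\lambda_+)$. We show that
\begin{equation}\label{lowb}
\mathcal M(f,\Sigma_0)^2\ge c\min\Bigl\{1,\ \frac1\iota,\ \frac{\kappa(t+\eta n)}{n\iota}\Bigr\}.
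\end{equation}
For $0<\alpha\le1/2$, put $\delta=\min\{1/2,\sqrt{\kappa\alpha/96}\}$. Let $\Sigma_1$ be obtained
by rotating the two eigenvectors by an angle $\theta$ with
$\sin\theta=\min\{1,\delta/(3\sqrt\iota)\}$. Then $\|f(\Sigma_1)-f(\Sigma_0)\|=\sin\theta$. Since
$(\lambda_+-\lambda_-)/\lambda_-\le\iota+\sqrt\iota$, we have in the plane of the rotation
\[
\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|
\le\sqrt\iota\sin\theta+(\iota+\sqrt\iota)\sin^2\theta\le\delta .
\]
For $i=0,1$, the law
\[
(1-\alpha)\,N\Bigl(0,\frac{1-\delta}{1-\alpha}\Sigma_0\Bigr)
+\alpha\,N\Bigl(0,\frac{\Sigma_i-(1-\delta)\Sigma_0}\alpha\Bigr)
\]
has covariance $\Sigma_i$ and kurtosis at most $6+48\delta^2/\alpha\le\kappa$. The two samples can
be coupled so that they differ in at most a binomial $(n,\alpha)$ number of places.

For $\alpha=\min\{1/2,t/(4n)\}$, they coincide with probability at least $e^{-t/2}$. For
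$\alpha=\eta/2$, the adversary can make them coincide with probability at least $1/2$. Both
probabilities exceed $2e^{-t}$, so $\mathcal M(f,\Sigma_0)\ge\frac12\sin\theta$ in both cases. This
proves \eqref{lowb}.

\medskip\noindent\emph{Conclusion.}
Let $\lambda_-$ and $\lambda_+$ be the two eigenvalues in the statement. They satisfy
$\lambda_\pm\ge c|z|$ and $|\lambda_\pm-\lambda|\le3|\lambda-z|$. Hence
\begin{equation}\label{cmp}
\frac1{\iota(\lambda_\pm,\lambda)}\ge c\,\frac{|z|\lambda}{|\lambda-z|^2},\qquad
\frac1{\iota(\lambda_-,\lambda_+)}\ge c\,\frac{|z|^2}{L^2}\ge c .
\end{equation}
Apply \eqref{lowa} with $\tau_0=\lambda_+$ to finite sets of positive eigenvalues at which
$f\le1/2$, and with $\tau_0=\lambda_-$ to those at which $f>1/2$. One of the two groups carries at
least half of $V(\Sigma_0)$. Together with \eqref{lowb}, this proves the proposition. \qed

\subsection{Proof of Proposition~\ref{proj}}\label{pfproj}

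The lower bound follows from \eqref{lowa}, applied with $\tau_0=\lambda_r$ and with
$\tau_0=\lambda_{r+1}$, and from \eqref{lowb}.

We turn to the upper bound. If $\lambda_{r+1}\ge\lambda_r/2$, take $a-L=\lambda_{r+1}$ and
$a+L=\lambda_r$. Then the projector equals $h(\Sigma)$, condition \eqref{count} holds, and
$\eps\le C\eps_r$ by \eqref{cmp}. So Proposition~\ref{main} applies.

Otherwise, normalize $\lambda_r=1$ and write $\mu=\lambda_{r+1}<1/2$. By Lemma~\ref{cont} we may take
$\eta=0$. Put $T=\sum_{j>r}\lambda_j$ and $H=\sum_{j\le r}1/\lambda_j\le r$, so that
$\kappa(T+\mu H+\mu t)\le n\eps_r^2$. With a large constant $C_6$, put
\[
y=\max\{\sqrt\mu,\,C_6\eps_r\},\qquad N=t+H+T/y^2,\qquad m=\lfloor n/2\rfloor .
\]
We may assume $y\le1$, since otherwise the bound is trivial. Let $S$ be orthogonally equivalent
to $\Sigma_0$. Then $d_S(\ii y)\le2r+2T/y^2$ and $\|R_S(\ii y)S^{1/2}\|_{(N)}\le1$. Moreover
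$\kappa T/(ny^2)\le C_6^{-2}$. So the query $\qq=(\ii y,N,I,1)$ is admissible for $S$.

Choose such an operator $\Sigma'$ for which the sample lies in $\mathcal R(\Sigma',\qq)$. Let $R,R'$
be the resolvents of $\Sigma,\Sigma'$ at $\ii y$, and let $\Pi,\Pi'$ be their projectors on the first
$r$ eigenvectors. By Proposition~\ref{key}, with probability at least $1-e^{-t}$,
\[
y\|R-R'\|\le Cy\sqrt{\kappa N/n}\le C\eps_r .
\]
The operator $Y=\Pi^\perp\Pi'$ satisfies $RY-YR'=\Pi^\perp(R-R')\Pi'$. Therefore
\[
\|R-R'\|\ge\bigl((\mu^2+y^2)^{-1/2}-(1+y^2)^{-1/2}\bigr)\|Y\|\ge c\|Y\|/y .
\]
The same holds with $\Pi$ and $\Pi'$ exchanged, so $\|\Pi-\Pi'\|\le C\eps_r$. \qed

\appendix
\section{A logarithmic barrier}\label{app}

Let $N\ge1$ and $\beta_0>0$. For a trace class operator $\Delta=\Delta^\top$, define
\[
F(\Delta)=\min\Bigl\{\beta-\frac\beta N\log\det\bigl(I-\beta^{-2}\Delta\Delta^*\bigr)
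\ :\ \beta\ge\beta_0,\ \beta>\|\Delta\|\Bigr\}.
\]

\begin{lem}\label{pot}
We have $F(0)=\beta_0$ and $F(\Delta)\ge\|\Delta\|_{(N)}$. For each $\Delta$ there are an operator
$A\ge I$ with $\Tr(A-I)\le N$, and a real-linear map $K$ with self-adjoint values, such that the
following holds. For Hilbert--Schmidt $g$ and bounded $T$,
\begin{equation}\label{A1}
\|K(gTg^\top)\|_{\rm tr}\le2\|T\|\Tr(g^*Ag).
\end{equation}
For trace class $\delta=\delta^\top$ with $\|K(\delta)\|_{\rm tr}\le\beta_0/2$,
\begin{equation}\label{A2}
F(\Delta+\delta)\le F(\Delta)+\frac{\Tr K(\delta)}N+\frac{\|K(\delta)\|_{\rm tr}^2}{N\beta_0}.
\end{equation}
\end{lem}

\begin{proof}
The function to be minimized is at least $\beta+\|\Delta\|_{HS}^2/(N\beta)$, which gives the first
assertions. It tends to infinity at the open ends of its domain, so the minimum is attained. Let
$\beta$ be the smallest minimizer, and let $x_j$ be the eigenvalues of $\beta^{-2}\Delta\Delta^*$.
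The derivative at $\beta$ is non-negative, that is
\[
2\sum_j\frac{x_j}{1-x_j}\le N-\sum_j\log(1-x_j)\le N+\sum_j\frac{x_j}{1-x_j}.
\]
So $A=(I-\beta^{-2}\Delta\Delta^*)^{-1}$ satisfies $\Tr(A-I)\le N$. Put
\[
W=\begin{pmatrix}I&-\Delta/\beta\\-\Delta^*/\beta&I\end{pmatrix},\qquad
K(\delta)=W^{-1/2}\begin{pmatrix}0&\delta\\\delta^*&0\end{pmatrix}W^{-1/2}.
\]
The operator $W$ is positive, and $\det W=\det(I-\beta^{-2}\Delta\Delta^*)$. Since
$\Delta=\Delta^\top$, the diagonal blocks of $W^{-1}$ are $A$ and its complex conjugate. Hence
$g_1=W^{-1/2}\binom g0$ and $g_2=W^{-1/2}\binom0{\bar g}$ both have squared Hilbert--Schmidt norm
$\Tr(g^*Ag)$. As $K(gTg^\top)=g_1Tg_2^*+g_2T^*g_1^*$, this proves \eqref{A1}.

Replacing $\Delta$ by $\Delta+\delta$, with $\beta$ fixed, turns $W$ into
$W^{1/2}(I-K(\delta)/\beta)W^{1/2}$. This operator is still positive and invertible, so
$\|\Delta+\delta\|<\beta$ and
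\[
F(\Delta+\delta)-F(\Delta)\le-\frac\beta N\log\det\bigl(I-K(\delta)/\beta\bigr).
\]
The inequality $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ now gives \eqref{A2}.
\end{proof}

\end{document}
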